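# When Do Generic Relative Measurements Localise a Robot Team Uniquely on SE(d)?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the poses of a team of mobile robots are uniquely fixed by exact odometry and finitely many exact relative position and range measurements. We assume that data association is known and that the measured points are in generic position. Because poses are proper motions, this differs from global rigidity, which permits reflections. In every dimension $d\ge2$ we give a necessary and sufficient condition, show that it depends only on the measurement pattern, and show that it can be tested in randomised polynomial time. The condition becomes purely combinatorial in the plane. In three dimensions we obtain a counting criterion when all landmarks are known, there are no ranges, and no marker is observed by two robots at the same instant. For known landmarks and relative position measurements in three dimensions, uniqueness is also exactly what the prior-free minimum energy estimate needs for its error to be bounded by a multiple of the noise.

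## 1. Introduction

Collaborative localisation is most useful when no robot has enough information to localise by itself. Roumeliotis and Bekey (2002) distribute a joint Kalman filter over such a team. Henderson, Trumpf and Zamani (2020) do the same for a minimum energy filter on $\mathrm{SE}(3)^n$. In one of their simulations, each robot observes just one landmark and one other robot.

Any such filter relies on the measurements determining the poses. If they do not, the measurement energy has several zeros, and only the initial guess can select the right one. It is therefore natural to ask which patterns of measurements localise a team.

For static networks with range sensors, the answer is global rigidity (Aspnes et al., 2006). Connelly (2005) and Gortler, Healy and Thurston (2010) characterise generic global rigidity through equilibrium stresses. Jackson and Jordán (2005) give a combinatorial characterisation in the plane.

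Odometry turns the trajectory of a moving robot into a rigid body, as Jiang, Anderson and Hmam (2017) observe for two robots. Ranges then give body-bar frameworks, whose global rigidity is known (Connelly, Jordán and Whiteley, 2013). Relative positions give bodies pinned together at common points. The local rigidity of such structures is now understood through Clinch, Jackson and Tanigawa (2022), Jackson, Jordán and Villányi (2026), and the recent proof of Graver's maximality conjecture (arXiv:2612.32313). Local rigidity, however, leaves finitely many candidate solutions.

Singh and Chaudhury (2019) reduce uniqueness for pinned bodies to global rigidity, but they allow each body to be reflected. A trajectory cannot be reflected, and this changes the answer. For example, three landmarks localise a robot in space, although the corresponding framework is not globally rigid. Orientation constraints have also been used to construct unambiguous formations (Kwon et al., 2022). We know of no earlier characterisation of generic uniqueness under proper motions for arbitrary patterns.

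Our main result, Theorem 2, gives such a characterisation in every dimension $d\ge2$. It allows known and unknown landmarks, simultaneous observations and ranges, provided the points are generic. It shows that orientation can make the solution unique only when every ambiguity of the distance problem consists of folds across sets of $d$ points. The proof applies the degree method of Hendrickson (1992) and Gortler et al. (2010) to positively oriented configurations. The new step is that uniqueness forces every nonnegative quadratic form on a certain subspace arrangement to be a sum of squares. Such arrangements have been classified.

We then give combinatorial criteria for generic planar teams (Theorem 4) and for the spatial sensor model of Henderson et al. (2020) with generic points and no simultaneous observations of one marker (Theorem 5). When no landmark is shared, the count in Theorem 5 is that of the body-pin conjecture of Jackson, Jordán and Tanigawa, with a strict inequality. Shared landmarks change the count and add a mirror obstruction. The proof groups bodies with equal motion and counts dimensions on a quadric. We recall this idea, for infinitesimal motions and unshared pins, from Zheng (2026), but use no result of that work.

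Section 2 collects the tools and Section 3 defines the problem. Section 4 contains the results and proofs, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

$\mathrm{SE}(d)$ is the group of orientation-preserving isometries of $\mathbb R^d$. A configuration $p=(p_v)_{v\in V}$ is regarded as a $|V|\times d$ matrix. It is *generic* if its entries are algebraically independent over $\mathbb Q$. This holds almost surely if they have a joint density. A function $f\in\mathbb R^V$ is *affine on* $C\subseteq V$ if $f_v=a\cdot p_v+b$ on $C$ for some $a,b$.

### 2.2 Frameworks and Stresses

For a graph $G$ on $V$, define the following vectors indexed by its edges:
$$\ell(p)_{uv}=\|p_u-p_v\|^2,\qquad (R(p)q)_{uv}=(p_u-p_v)\cdot(q_u-q_v),$$
$$m(f,h)_{uv}=(f_u-f_v)(h_u-h_v).$$
Edge weights $\omega$ define a symmetric matrix $S_\omega$ by $f^\top S_\omega h=\omega\cdot m(f,h)$. They form a *stress* if $S_\omega p=0$, or equivalently if $\omega\perp\operatorname{im}R(p)$. The *stress kernel* is
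$$K=\bigcap_{\omega\text{ a stress}}\ker S_\omega .$$
It contains the constants and the columns of $p$. We write $K^d$ for the configurations whose columns lie in $K$.

The framework $(G,p)$ is *globally rigid* if $\ell(q)=\ell(p)$ implies that $q$ is congruent to $p$. It is *rigid* if this holds for $q$ near $p$. We use three facts about generic $p$.

- If $|V|\ge d+1$, rigidity is equivalent to $\operatorname{rank}R(p)=d|V|-\binom{d+1}2$ (Asimow and Roth, 1978).
- If $|V|\ge d+2$, global rigidity implies that every $f\in K$ is affine on $V$ (Gortler et al., 2010).
- If $d=2$ and $|V|\ge4$, global rigidity holds exactly when $G$ is 3-connected and *redundantly rigid*, meaning rigid after deleting any one edge (Hendrickson, 1992; Jackson and Jordán, 2005).

Part (a) of the next lemma is due to Connelly (2005). Part (b) is a form of the flatness result of Gortler et al. (2010).

**Lemma 1.** *Let $p$ be generic.*

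*(a) If $\ell(q)=\ell(p)$, then $q\in K^d$.*

*(b) If $f,h\in K$, then $m(f,h)=R(p)q$ for some $q\in K^d$.*

*(c) Every $f\in K$ is affine on every clique of $G$.*

*Proof.* (a) The Zariski closure of the image of $\ell$ is irreducible and defined over $\mathbb Q$. By genericity, its tangent space at $\ell(p)$ is $\operatorname{im}R(p)$. This space therefore contains $\operatorname{im}R(q)$, so every stress of $p$ is a stress of $q$.

(b) The vector $m(f,h)$ is orthogonal to every stress, so it equals $R(p)q$ for some $q$. Fix a stress $\omega$ and a direction $u$. The stress space and $K$ have constant dimension near $p$, so $\omega$ and $f$ extend smoothly along $p+su$. Differentiating gives $S_{\dot\omega}p+S_\omega u=0$ and $S_{\dot\omega}f+S_\omega\dot f=0$. Hence
$$\operatorname{tr}(q^\top S_\omega u)=-\dot\omega\cdot R(p)q=-h^\top S_{\dot\omega}f=h^\top S_\omega\dot f=0 .$$
Since $u$ is arbitrary, $S_\omega q=0$.

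(c) If $\lambda$ is an affine dependency among points of the clique, then $\lambda\lambda^\top$ is the matrix of a stress. Thus $\lambda^\top f=0$. ∎

### 2.3 Subspace Arrangements

Blekherman, Sinn and Velasco (2017) prove that all nonnegative quadrics on a reduced, totally real projective scheme are sums of squares exactly when the scheme is 2-regular. Eisenbud et al. (2006) prove that a reduced 2-regular scheme is a linearly joined sequence of varieties of minimal degree. For unions of real subspaces these results give the following.

**Theorem A.** *Let $\mathcal X$ be a finite union of subspaces spanning a finite-dimensional real vector space. Suppose every quadratic form that is nonnegative on $\mathcal X$ agrees on $\mathcal X$ with a sum of squares of linear forms. Then the maximal subspaces of $\mathcal X$ can be ordered $W_1,\dots,W_m$ so that each $k\ge2$ has an index $j(k)<k$ with*
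$$W_k\cap(W_1+\dots+W_{k-1})=W_k\cap W_{j(k)}. \tag{1}$$

### 2.4 The Study Quadric

This subsection is needed only for Theorem 5. Represent $g\in\mathrm{SE}(3)$, with unit quaternion $r$ and translation $\tau$, by the projective point $x(g)=[r,s]$, where $s=\frac12\tau r$ (Selig, 2005). This representation is injective and preserves transcendence degree. The point $x(g)$ is null for the quadratic form $\langle r,s\rangle$ on $\mathbb R^8$, and left multiplication acts by linear isometries of this form.

A subspace is *isotropic* if the form vanishes on it identically. Maximal isotropic subspaces have dimension four and fall into two families. Two of them are in the same family exactly when their intersection has even dimension. Each isotropic 3-space lies in exactly one member of each family.

The motion $g$ fixes $p\in\mathbb R^3$ exactly when $x(g)$ lies in the isotropic 4-space
$$A(p)=\{(r_0,\mathbf r,0,p\times\mathbf r)\}.$$
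For $p\ne p'$, the space $A(p)\cap A(p')$ has dimension two and is given by $\mathbf r\parallel p-p'$. All spaces $gA(p)$ belong to one family, the *α-spaces*. The other family consists of the *β-spaces*.

Vectors of $A(p_1)\cap A(p_2)$ and $A(p_3)\cap A(p_4)$ with $\mathbf r,\mathbf r'\ne0$ are orthogonal exactly when $(p_1-p_3)\cdot(\mathbf r\times\mathbf r')=0$, that is, when the four points are coplanar. This gives the following fact.

**(Q)** *If a β-space meets each of $A(p_1),\dots,A(p_4)$ in dimension at least two, then $p_1,\dots,p_4$ are coplanar.*

Indeed, each intersection has dimension three by parity. For distinct points, the β-space therefore contains both $A(p_1)\cap A(p_2)$ and $A(p_3)\cap A(p_4)$.

## 3. Problem Formulation

### 3.1 Kinematics and Measurements

Robots $1,\dots,n$ have poses $X_i(t)\in\mathrm{SE}(d)$ on a bounded time interval, with $\dot X_i=X_i\Omega_i$. Each robot measures its velocity $\Omega_i$. At finitely many instants, robot $i$ observes a landmark $l$ or a known marker $m_j$ carried by robot $j$. Without noise, it obtains
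$$y=X_i^{-1}l\qquad\text{or}\qquad z=X_i^{-1}X_jm_j. \tag{2}$$
The identity of the observed object is known. With $d=3$ and known landmarks, this is the model of Henderson et al. (2020). We also allow unknown landmarks, and *ranges*, which are measured distances between two points.

### 3.2 Global Formulation

A *point* is a landmark, or the position of a marker or range antenna at an instant when it is used. Simultaneous observations of one marker concern a single point. Let $V$ be the set of points and $p$ their true positions.

The *body* $B_i$ consists of the points that robot $i$ observes through (2) or carries. The body $B_0$ consists of the known landmarks. We add $d+1$ private auxiliary points to each body to record its frame. **We assume throughout that $p$ is generic.**

The trajectories with the measured velocities are $g_iX_i(t)$, with constant $g_i\in\mathrm{SE}(d)$. Accordingly, a *solution* is a configuration $q$ that preserves the ranges and satisfies
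$$q_v=g_ip_v\quad(v\in B_i),\qquad g_i\in\mathrm{SE}(d),\quad g_0=I .$$
Solutions correspond to the trajectories and landmark positions that reproduce the exact data. The team is *uniquely localisable* if $q=p$ is the only solution.

Let $G$ be the graph with a clique on each body and an edge for each range. Unique localisability implies that $(G,p)$ is rigid, since bodies keep their orientation near $p$. In particular, it implies that $G$ is connected.

### 3.3 Cost Functional

In the model of Henderson et al. (2020), let $u_i,y,z$ now be noisy data. The energy of a candidate trajectory $X'$, without a prior term, is
$$J(X')=\frac12\sum_i\int\|u_i-\Omega_i'\|^2dt+\frac12\sum\|X_i'y-l\|^2+\frac12\sum\|X_i'z-X_j'm_j\|^2 .$$
The last two sums run over the observations, and each norm has a fixed positive definite weight. The value $J(X)$ at the true trajectory is the energy of the noise.

## 4. Results

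### 4.1 The General Criterion

The *closure* $\langle B_i\rangle$ is the set of points $v$ such that every $f\in K$ that vanishes on $B_i$ also vanishes at $v$.

A *cluster tree* is a sequence of sets $C_1,\dots,C_m$ covering $V$ with three properties:

- Every body and every range edge lies in a cluster.
- Every cluster contains a body.
- For $k\ge2$, the *separator* $C_k\cap(C_1\cup\dots\cup C_{k-1})$ has exactly $d$ points and lies in a single earlier cluster $C_{j(k)}$.

The pairs $\{k,j(k)\}$ are the edges of the tree.

**Theorem 2.** *Let $d\ge2$ and let $p$ be generic. For any bodies $B_0,\dots,B_n$ with at least $d+1$ points each, and any set of ranges, the following are equivalent.*

*(i) The team is uniquely localisable.*

*(ii) The closures $\langle B_i\rangle$ cover $V$, and the graph on $\{0,\dots,n\}$ that joins $i$ and $j$ when $|\langle B_i\rangle\cap\langle B_j\rangle|\ge d$ is connected.*

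*(iii) There is a cluster tree such that every $f\in K$ is affine on every cluster.*

*When these conditions hold, $\dim K\le d+n+1$.*

*Proof.* Assume (iii). An affine function that vanishes on a body is zero, so the closure of a body includes any cluster containing that body. This gives (ii).

Assume (ii), and let $q$ be a solution. By Lemma 1(a), the columns of $q-g_ip$ lie in $K$. They vanish on $B_i$, and hence on $\langle B_i\rangle$. Proper motions that agree at $d$ generic points are equal. Thus every $g_i=I$ and $q=p$, which is (i).

We now assume (i) and prove (iii).

*Step 1: the arrangement.* Let $\pi_v\in K^*$ be evaluation at $v$. The differences $\pi_u-\pi_v$ span the space $T$ of functionals that vanish on constants. There is a linear map $\varphi:K^*\to\mathbb R^d$ with $\varphi(\pi_v)=p_v$.

Call a body or a range edge a *piece*. Its *flat* is the affine hull of its points $\pi_v$. By Lemma 1(c), the flat of a body has dimension $d$. The map $\varphi$ is injective on the direction space of each flat. Let $\mathcal X\subseteq T$ be the union of these direction spaces. It spans $T$ because $G$ is connected.

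By polarisation, the restriction of a quadratic form $Q$ to $\mathcal X$ is equivalent to the list of values $Q(\pi_u-\pi_v)$ on the edges. We can therefore identify the space of these restrictions with
$$\mathcal L=\operatorname{span}\{m(f,h):f,h\in K\}.$$
Let $\mathcal P\subset\mathcal L$ be the open convex cone of forms that are positive on $\mathcal X\setminus\{0\}$. It contains $\ell(p)$.

*Step 2: nonnegative forms are sums of squares.* Each $q\in K^d$ is an affine image of $p$ on each body. Consider those $q$ for which all these affine maps have positive determinant and all range edges have nonzero length. They form an open subset of $K^d$, on which $\mathrm{SE}(d)$ acts freely and properly. Let $\mathcal D$ be the quotient manifold.

The map $\ell:\mathcal D\to\mathcal P$ is proper. To see this, suppose $\ell(q^s)$ converges in $\mathcal P$. Since $G$ is connected, a subsequence of $q^s$ converges after translation. The limiting form is positive on $\mathcal X\setminus\{0\}$, so no determinant or range length vanishes in the limit. The limit thus belongs to $\mathcal D$.

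By Lemma 1(b), this map is a submersion at $[p]$. By (i), the fibre over $\ell(p)$ is the single point $[p]$. Hence $\dim\mathcal D=\dim\mathcal P$, and $\ell(p)$ is a regular value with one preimage. Since $\mathcal P$ is connected, the map has degree one modulo two and is surjective.

Every form in $\mathcal P$ is therefore a sum of $d$ squares on $\mathcal X$. If $Q$ is only nonnegative on $\mathcal X$, apply this to $Q+\varepsilon\ell(p)$. The resulting configurations are bounded up to translation as $\varepsilon\to0$, and a limit expresses $Q$ as a sum of squares.

Theorem A now gives subspaces $W_1,\dots,W_m$ satisfying (1). Put $H_k=W_k\cap W_{j(k)}$. Deleting the edge $\{k,j(k)\}$ splits the tree on $\{1,\dots,m\}$ into two *sides*.

*Step 3: each $H_k$ has dimension $d-1$.* By (1), linear maps on the spaces $W_j$ define a linear map on $T$ whenever they agree on $H_j$ across every tree edge.

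Take $\rho\in\mathrm{SO}(d)$ fixing $\varphi(H_k)$ pointwise. Define $\varphi'$ to be $\rho\varphi$ on the side of $k$ and $\varphi$ on the other side. For a fixed $v_0$, the configuration $q_v=\varphi'(\pi_v-\pi_{v_0})$ moves every piece by a proper motion. By (i) it is congruent to $p$. Consequently
$$\rho\varphi(\xi)\cdot\varphi(\eta)=\varphi(\xi)\cdot\varphi(\eta)\qquad(\xi\in W_k,\ \eta\in W_{j(k)}).$$
By maximality of the two subspaces, we can choose $\xi,\eta\notin H_k$. Their images then have nonzero components orthogonal to $\varphi(H_k)$. If $\dim H_k\le d-2$, some $\rho$ violates the identity.

It follows that $\dim H_k=d-1$ and that every $W_k$ is the direction space of a body. The latter also holds if $m=1$. Thus $m\le n+1$ and $\dim T=d+m-1$, which gives the bound on $\dim K$.

*Step 4: two flats with a common nonzero direction intersect.* Let $\xi$ be such a direction. As $\varphi(\xi)\ne0$, there is $a\in\mathbb Q^d$ with $a\cdot\varphi(\xi)\neq0$. Put $h_v=1+a\cdot p_v$ and $p'_v=p_v/h_v$. The configuration $p'$ is generic. Its stress matrices are $\operatorname{diag}(h)S_\omega\operatorname{diag}(h)$, so its stress kernel is $\{f/h:f\in K\}$.

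Identify this kernel with $K$. The evaluations become $\pi_v/h_v$, so the linear span of each piece is unchanged. The constant function becomes $h$. The functional $\xi$ lies in the linear spans of both pieces, and $\xi(h)\neq0$. Hence $\xi/\xi(h)$ lies in both flats for $p'$.

Intersection of the flats is the solvability of a linear system over the coordinate field. The isomorphism $\mathbb Q(p')\to\mathbb Q(p)$ sending $p'$ to $p$ shows that they also intersect for $p$.

*Step 5: the clusters.* By Step 4, all bodies with direction space $W_k$ have the same flat $F_k$, and the flat of every piece lies in some $F_k$. Also, $Z_k=F_k\cap F_{j(k)}$ is a flat of dimension $d-1$. Define
$$C_k=\{v:\pi_v\in F_k\}.$$
These sets cover all pieces and points. Each contains a body, and every $f\in K$ is affine on each of them.

A side with $s$ nodes spans a direction space of dimension at most $d+s-1$. Since $\dim T=d+m-1$, the direction spaces of the two sides of $\{k,j(k)\}$ meet only in $H_k$. The flats on each side have a connected union containing $Z_k$, so these two unions meet only in $Z_k$. The points common to the two sides are therefore exactly $C_k\cap C_{j(k)}$.

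Their positions lie in the hyperplane $\varphi(Z_k)$, so there are at most $d$ of them. If there were fewer, a nontrivial rotation would fix them all. Applying it to the side that does not contain $B_0$ would give a second solution. There are thus exactly $d$, and (iii) follows. ∎

**Corollary 3.** *For generic points, unique localisability depends only on $d$, the bodies and the range edges. It can be decided in randomised polynomial time with arbitrarily small error probability.*

*Proof.* Condition (ii) is determined by ranks of matrices over $\mathbb Q(p)$, which are the same for all generic $p$. By Cramer's rule, a basis of stresses has polynomial entries of degree at most $d|V|$. Membership in a closure is a rank comparison involving the stacked stress matrices and coordinate rows. All these ranks take their generic values outside the zero set of one nonzero polynomial of polynomially bounded degree. By the Schwartz–Zippel lemma, it suffices to test (ii) at a random integer configuration of polynomial bit length. ∎

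Under (iii), any $q$ with $\ell(q)=\ell(p)$ is affine on each cluster and isometric on a body within it. It is therefore isometric on each cluster. Up to congruence, the distance problem then has exactly $2^{m-1}$ solutions, obtained by folding across separators. These folds are the partial reflections studied by Garamvölgyi and Jordán (2024). If the distance problem has any other kind of ambiguity, the localisation problem is ambiguous too.

### 4.2 Planar Teams

The *torso* of a cluster is its induced subgraph of $G$, with the separator of each incident tree edge completed to a clique.

**Theorem 4.** *Let $d=2$ and let $p$ be generic. The team is uniquely localisable if and only if there is a cluster tree in which every torso is a triangle or is 3-connected and redundantly rigid.*

*Proof.* The condition says that every torso is globally rigid. Call the subgraph of $G$ induced by the clusters on one side of a tree edge a *branch*.

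Suppose (iii) of Theorem 2 holds. Any realisation of a torso with the correct lengths extends to $G$, by moving each adjacent branch isometrically. As noted above, it is then isometric on the cluster. So the torso is globally rigid.

Conversely, suppose all torsos are globally rigid. We first show by induction on its number of clusters that every branch is rigid. Consider the cluster at which the branch was cut off, with separator $\{u,v\}$. If $uv$ is not an edge of $G$, this cluster has at least four points, so its torso stays rigid without $uv$. Every other added edge is implied by a smaller rigid branch, attached at two points. The branch is therefore rigid.

Now let $\omega$ be a stress of a torso. For each added edge $uv$, rigidity of a branch $b$ beyond it gives a stress $\omega_b$ of $b+uv$ that cancels $\omega_{uv}$. Then $\omega+\sum_b\omega_b$ is a stress of $G$. For $f\in K$, it follows that $S_{\omega_b}f$ is supported on $\{u,v\}$. This vector is orthogonal to the constants and to the columns of $p$, so it is zero. Hence $S_\omega f=0$.

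Thus $f$ restricts to the stress kernel of each torso, and is affine on each cluster. Theorem 2 applies. ∎

### 4.3 A Counting Criterion in Space

In this subsection $d=3$, all landmarks are known, there are no ranges, and no marker is observed by two robots at the same instant. Each robot observation is then a point shared by exactly two bodies, which we call a *sighting*. Landmarks form a set $L$, and each may be observed by any number of robots. A landmark observed by only one robot may instead be listed as a sighting between that robot and node $0$.

Partition $\{0,\dots,n\}$ into a *ground class* $O\ni0$ and $k\ge1$ other classes. A *labelling* assigns to each $Y\ne O$ a set $\Lambda_Y\subseteq L$ of at most two landmarks, which must include all landmarks of $L$ observed by members of $Y$. We set $\Lambda_O=L$. The *type* of $Y\neq O$ is $|\Lambda_Y|$. Its *mobility* $\mu_Y$ is $6$, $3$ or $1$ for type $0$, $1$ or $2$, and $\mu_O=0$.

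A *link* is a pair of classes that are joined by a sighting and have disjoint labels. With $e$ sightings between different classes and $a$ links, define
$$\Delta=\sum_Y\mu_Y-2e-a .$$

A *contact point* of a class belongs both to a body in the class and to a body outside it. A partition is a *mirror partition* if every class, including $O$, has at most three contact points, and some sighting joins two non-ground classes.

**Theorem 5.** *Under the assumptions of this subsection, a team with generic points is uniquely localisable if and only if $\Delta<0$ for every labelled partition and there is no mirror partition.*

#### Necessity

Given a mirror partition, choose a plane containing the contact points of $O$ and no other point. Reflection in this plane agrees with a proper motion on any three points. Move each non-ground class by a proper motion that agrees with the reflection on its contact points. This is a solution, and it moves a sighting between two non-ground classes.

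Next suppose the team is uniquely localisable and some labelled partition has $\Delta\ge0$. Merge the bodies in each class and add its labels, obtaining bodies $B_Y$. The merged system is still uniquely localisable, so its graph has rank $3|V|-6$.

For each pair of classes joined by sightings, choose a base point: a common label if there is one, and otherwise one of these sightings. Mark the edges from the base point to the remaining sightings of the pair. For each of the $k_2$ classes of type 2, also mark the edge between its labels, which it shares with $O$. Order the classes with $O$ first, and assign each mark to the later of its two classes. There are $e-a+k_2$ marks, and those assigned to any one class form a forest.

Extend each forest to a minimally rigid graph on its body, and retain only the edges outside the forest. Since $\sum_Y|B_Y|=|V|+e+\sum_{Y\ne O}|\Lambda_Y|$, the number retained is at most
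$$\sum_Y(3|B_Y|-6)-(e-a+k_2)=3|V|-6-\Delta .$$
By induction along the order, every edge is a combination of retained edges modulo stresses supported in single bodies. The retained edges therefore have rank $3|V|-6$ and are independent. It follows that every stress is a sum of stresses of single bodies.

The stress kernel of the merged system thus contains all functions that are affine on each $B_Y$. By Theorem 2,
$$4(k+1)-e-\sum_{Y\neq O}|\Lambda_Y|\le\dim K\le k+4 .$$
Together with $\Delta\ge0$, this gives $6k\le\sum_{Y\ne O}(\mu_Y+2|\Lambda_Y|)-a$. The summands are $6,5,5$ for types $0,1,2$. So all non-ground classes have type 0 and $a=0$. Then $e=0$, which contradicts the last display. ∎

#### A Dimension Bound

For sufficiency, fix a solution other than $p$. Group the nodes with equal $g_i$ into classes, and let $\Lambda_Y$ be the set of all landmarks fixed by $g_Y$. A nontrivial proper motion fixes at most a line, so this is a labelled partition.

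Write $x_Y=x(g_Y)$. If a sighting at $p_v$ joins $Y$ and $Z$, then $x_Y,x_Z\in g_YA(p_v)$. In particular, they are orthogonal.

Let $\mathcal U$ be the set of non-ground classes, and let $\mathbb F$ be the field generated by the coordinates of $L$. For $U\subseteq\mathcal U$, let $t(U)$ be the transcendence degree over $\mathbb F$ of the motions of $U$, and put $\mu(U)=\sum_{Y\in U}\mu_Y$. Clearly $t(U)\le\mu(U)$. Let $e(U)$ count the sightings between distinct classes of $U\cup\{O\}$.

Each such sighting is a generic point on the axis of a relative motion $g_Y^{-1}g_Z$. Given that motion, it has transcendence degree at most one. This proves the following.

**(S)** *The motions of any set of classes have transcendence degree over $\mathbb F$ at least twice the number of sightings between them. This remains true after a common left multiplication. In particular, $t(U)\ge2e(U)$.*

We call four kinds of link graph *exceptional*:

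- a *cycle* of type 1 classes using two landmarks in total;
- a *claw*, with a centre of type 0 and three leaves of type 2 that have the same label;
- a *grounded claw*, in which one of these leaves is replaced by $O$;
- a *path* with ends of type 2 and interior classes of type 1, using three landmarks in total.

**Lemma 6.** *Let $\mathcal A$ be a set of links containing no exceptional graph, and let $\mathcal A(U)$ be its links within $U\cup\{O\}$. Then $t(U)\le\mu(U)-|\mathcal A(U)|$ for all $U\subseteq\mathcal U$.*

*Proof.* Take a minimal counterexample $U$. Delete links until $\mathcal A=\mathcal A(U)$ and $t(U)=\mu(U)-|\mathcal A|+1$. By minimality and subadditivity of $t$, the links connect $U$.

Let $D_Y$ be the degree of $Y$ in $\mathcal A$, and let $\tau_Y=t(U)-t(U\setminus\{Y\})$. Minimality gives
$$D_Y\ge\mu_Y+1-\tau_Y\qquad(Y\in U). \tag{3}$$
By (S), $2|\mathcal A|\le t(U)$, so
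$$\sum_{Y\in U\cup\{O\}}(3D_Y-2\mu_Y)\le2. \tag{4}$$
We call the summand the *charge* of $Y$.

A subspace is *known for* $Y$ if it is algebraic over $\mathbb F$ and the motions of $U\setminus\{Y\}$. If $x_Y$ lies in a known subspace of dimension $j$, then $\tau_Y\le j-1$. If that subspace is not isotropic, then $\tau_Y\le j-2$.

The point $x_Y$ is orthogonal to its neighbours. If $l\in\Lambda_Y$, it lies in $A(l)=A(l)^\perp$, and its neighbours do not. Hence (3) gives $D_Y\ge3,2,1$ for types $0,1,2$. Call a class *bad* if it has type 0 and degree three. A bad class has $\tau\ge4$, so its neighbours span a 2-dimensional space, which we call its *line*. Only bad classes have negative charge, namely $-3$.

*Step 1: there are no bad classes.* For a line $M$, let $\mathcal Y_M$ be the set of neighbours of the bad classes with line $M$. The line is known for every $Y\in\mathcal Y_M\cap U$, so $\tau_Y\le1$ and $D_Y\ge\mu_Y$. In particular, $Y$ is not bad.

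Call $Y\in\mathcal Y_M$ *regular* if $Y\ne O$ and $\tau_Y=1$. Irregular members have $D_Y\ge\mu_Y+1$. A regular member is not the intersection point of two known subspaces. It therefore belongs to only one set $\mathcal Y_M$, and its label is $\{l:M\subseteq A(l)\}$. So the regular members of $\mathcal Y_M$ have a common mobility $\mu$.

Let every bad class take one unit of charge from each neighbour. All charges become nonnegative. A member $Y$ of $\mathcal Y_M$ is left with $2(D_Y-\mu_Y)+o_Y$, where $o_Y$ counts its neighbours that are not bad. By (4), at most one member is irregular. If there is one, all $o_Y$ vanish. Otherwise their sum is at most two.

Fix $M$, with $b$ bad classes and $s=|\mathcal Y_M|\ge3$. If $\mu=1$, then $M=A(l)\cap A(l')$ for two landmarks. A bad class and its neighbours then form a claw or a grounded claw, which is excluded. So $\mu\in\{3,6\}$, and counting links gives, with or without an irregular member,
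$$3b\ge(s-1)\mu+1 .$$

Left-multiply so that one member of $\mathcal Y_M$ has the identity motion. A second member contributes transcendence degree at most $\mu$. Each further member lies on their line and contributes at most one. Each bad class is orthogonal to that line and contributes at most four. By (S),
$$6b\le\mu+(s-2)+4b .$$
The two inequalities imply $(2s-5)\mu\le3s-8$, which is false for $s,\mu\ge3$.

It now follows from (4) that $D_O=0$, that types $0,1,2$ have degrees exactly $4,2,1$, and that at most two classes have type 2. By (3), the three types have $\tau\ge3,2,1$ respectively.

*Step 2: there is no class of type 0.* Suppose $Y$ has type 0. We first find an isotropic 4-space $N_Y$ containing $x_Y$ and its four neighbours.

If the neighbours are linearly independent, $\tau_Y\ge3$ forces their orthogonal complement to be isotropic. It then equals their span, which we take as $N_Y$.

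Otherwise, let $P$ be the span of a minimal dependent set of neighbours. It has dimension at most three and is known for each member of that set, so no member has type 0. There are at least three members, so one has type 1, with label $l$. Since that member has $\tau\ge2$, we get $\dim P=3$ and $P\subset A(l)$. Thus $P$ contains all four neighbours. As $x_Y\notin A(l)$, the span $N_Y$ of $P$ and $x_Y$ is a β-space.

Choose a sighting $p_i$ for each of the four links at $Y$. Each space $g_YA(p_i)$ meets $N_Y$ in dimension at least two. By (Q) and genericity, $N_Y$ is not a β-space. So the neighbours are independent and $N_Y$ is an α-space.

The space $N_Y$ is known for each neighbour $Z$, because the other three neighbours determine it. If $Z$ had type 1 with label $l$, then $\dim(N_Y\cap A(l))\le2$ and $\tau_Z\le1$, which is impossible. If $Z$ has type 0, then $\tau_Z\ge3$ forces $N_Z=N_Y$.

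By connectivity, $U$ therefore consists of $r\ge3$ classes of type 0 lying in one α-space, and at most two leaves. The $r$ classes have at least $2r-1$ links among them.

The class $Y$ and two of its type 0 neighbours are linearly independent, since $\tau_Y\ge3$. They determine the α-space. After left multiplication by $g_Y^{-1}$, these three contribute transcendence degree at most $0+5+4$, and every other type 0 class contributes at most three. By (S), $2(2r-1)\le3r$, contradicting $r\ge3$.

*Step 3: paths and cycles.* Now $\mathcal A$ is a cycle of type 1 classes, or a path with ends of type 2. The path has an interior class, since two linked classes of type 2 would give four coplanar landmarks (Section 2.4).

Let $Y$ have type 1, label $l$ and neighbours $Z,Z'$. Since $\tau_Y\ge2$,
$$A(l)\cap x_Z^\perp=A(l)\cap x_{Z'}^\perp .$$
The unique β-space $N_Y$ containing this 3-space contains $x_Y$, $x_Z$ and $x_{Z'}$. It is determined by $l$ and $Z'$, so it is known for $Z$.

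If $Z$ has the single label $l'$, then $\tau_Z\ge2$ gives $N_Y\cap A(l')=A(l')\cap x_Y^\perp$, and so $N_Z=N_Y$. If $Z$ has labels $l',l''$, then $\tau_Z\ge1$ gives $A(l')\cap A(l'')\subset N_Y$.

Hence a single β-space $N$ contains all classes of $U$ and meets $A(l)$ in dimension three for every landmark used. By (Q), at most three landmarks are used. The graph is then exceptional, unless it is a cycle using three landmarks $l,l',l''$.

In that case $N$ contains the 3-space spanned by $A(l)\cap A(l')$ and $A(l)\cap A(l'')$, so $N$ is algebraic over $\mathbb F$. Each class then lies in a 3-space algebraic over $\mathbb F$. This gives $t(U)\le2|U|=\mu(U)-|\mathcal A|$, a contradiction. ∎

#### Sufficiency

We show that the second solution yields a mirror partition or a labelled partition with $\Delta\ge0$.

Choose a maximal set $\mathcal A$ of links containing no exceptional graph, and put
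$$\delta(U)=\mu(U)-2e(U)-|\mathcal A(U)| .$$
Lemma 6 and (S) give $\delta\ge0$. If $c$ sightings join $U\setminus U'$ to $U'\setminus U$, counting gives
$$\delta(U\cup U')+\delta(U\cap U')\le\delta(U)+\delta(U')-2c. \tag{5}$$

Each link outside $\mathcal A$ completes an exceptional graph. Choose one such graph for each omitted link, and call its set of non-ground classes *special*. Counting one sighting per link gives $\delta\le1$ for cycles and claws, and $\delta\le0$ for grounded claws and paths. A further sighting within a special set, or between it and $O$, would make $\delta$ negative. There is therefore none, and these bounds are equalities.

For a nonempty proper subset $U'$ of a special set, evaluate the bound $\delta(U')\ge\mu(U')-3e(U')$ on the four kinds of graph. This gives:

- $\delta(U')\ge1$ in all cases.
- In a cycle or claw, $\delta(U')\geq 2$ unless $U'$ is a single leaf.
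- In a cycle or claw, $\delta(U')\ge3$ if $U'$ has no class of type 2.

Start with $U_0=\emptyset$. While some special set $U\not\subseteq U_0$ has $\delta(U)=0$ or meets $U_0$, add it to $U_0$. At each step $\delta(U\cap U_0)\ge\delta(U)$. By (5) and $\delta\ge0$, the value $\delta(U_0)$ stays zero. Moreover, $\delta(U\cap U_0)=\delta(U)$, and no sighting joins $U\setminus U_0$ to $U_0\setminus U$.

Suppose some step gives $U_0\cup U=\mathcal U$. Then $U$ is a path or grounded claw disjoint from $U_0$, or a claw meeting $U_0$ in one leaf. Merging $U_0$ into $O$ leaves just a path or a grounded claw, with no further sightings between classes. Both are mirror partitions.

Otherwise the process stops with $U_0\ne\mathcal U$. The special sets not contained in $U_0$ are cycles and claws disjoint from it. Two of them that overlap use the same pair of landmarks. If they did not, their intersection would have $\delta\ge3$, and their union would have $\delta<0$ by (5).

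Let $U_1,\dots,U_s$ be the maximal unions of these sets connected by overlaps. By (5), each has $\delta(U_j)\le1$. Merge $U_0$ into $O$, and merge each $U_j$ with $j\ge1$ into one class labelled by its pair of landmarks. At least one non-ground class remains.

Labels have only grown, and every omitted link now lies inside a class. So every new link comes from a link of $\mathcal A$ between different new classes. No sighting joins a set $U_j$ with $j\ge1$ to the old ground class. Therefore
$$\Delta\ge\delta(\mathcal U)-\delta(U_0)+\sum_{j=1}^s\bigl(1-\delta(U_j)\bigr)\ge0 .$$
This completes the proof of Theorem 5. ∎

### 4.4 The Minimum Energy Estimate

**Theorem 7.** *Consider the model of Section 3.3 with generic points, allowing simultaneous observations. If the conditions of Theorem 2 hold, there is a constant $c$ such that, for every noise realisation, every trajectory with $J(X')\le J(X)$ satisfies*
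$$\max_{i,t}\|X_i'(t)-X_i(t)\|\le c\sqrt{J(X)} .$$
*This includes every minimiser of $J$. The constant depends on the true trajectories, the observations made and the weights, but not on the noise. If the conditions fail, two different trajectories give identical noise-free data.*

*Proof.* The last statement follows from Theorem 2 and Section 3.2.

For the bound, put $\varepsilon=\sqrt{J(X)}$ and $g_i(t)=X_i'(t)X_i(t)^{-1}$. The $L^2$ norm of $\Omega_i'-\Omega_i$ is $O(\varepsilon)$, and
$$\dot g_i=g_i\,X_i(\Omega_i'-\Omega_i)X_i^{-1}.$$
Left multiplication by $g_i$ preserves the Frobenius norm of an element of $\mathfrak{se}(3)$. Hence $g_i(t)-g_i(0)=O(\varepsilon)$ uniformly in $t$.

Let $r(g)$ list the vectors $g_ip_v-g_jp_v$, one for each observation, with $j=0$ for landmarks. The observation residuals of both $X$ and $X'$ are $O(\varepsilon)$, so $r(g(0))=O(\varepsilon)$.

On $\mathrm{SE}(3)^n$, the map $r$ vanishes only at the identity. Its differential there is injective, because $(G,p)$ is generic and rigid. Since $G$ is connected, $\|r\|$ grows linearly for large translations. Compactness of the remaining region gives $\|g-I\|\le c'\|r(g)\|$ everywhere. Thus $g_i(t)-I=O(\varepsilon)$, and the bound follows. ∎

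## 5. Examples

We apply the results to the pattern in the first simulation of Henderson et al. (2020). There are $n\ge3$ robots in a ring. Each observes its own landmark and makes one observation of the next robot. If the landmarks are listed as sightings with node $0$, the sightings form a wheel with hub $0$.

### 5.1 2-D Case

One round of measurements localises the team uniquely. Suppose a second solution has $k\geq1$ non-ground classes of equal motion. A nontrivial planar motion fixes at most one point, so the $3k$ motion parameters determine all $e$ sightings between classes. Genericity gives $2e\le3k$. But the wheel is 3-edge-connected, so $2e\ge3(k+1)$.

### 5.2 3-D Case

In space, the same measurements are ambiguous for every generic configuration, since the partition into single nodes has $\Delta=6n-4n-2n=0$. Any one additional robot sighting removes the ambiguity.

To see this, let the $k$ non-ground classes contain $s$ robots. The spokes contribute $2s+k$ to $2e+a$.

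- If $s<n$, suppose the non-ground classes form $c\ge1$ connected components. The rim contributes at least $2(k+c)+(k-c)>3k$.
- If $s=n$ and $k\ge3$, the rim contributes at least $3k$.
- If $s=n$ and $k=1$ or $2$, the total is at least $2n+1$ or $2n+7$ respectively.

So every other partition has $\Delta<0$, and one more sighting makes every $\Delta$ negative. There is then no mirror partition either. With $L=\emptyset$, such a partition has $k\ge2$, $2e\le3(k+1)$ and $a\le\min\{e,\binom{k+1}2\}$, which imply $\Delta\ge0$.

With shared landmarks, the mirror condition cannot be dropped. Let robots 1 and 3 observe $l_1$ and $l_2$, and let robot 2 observe $l_3$ and each of the other robots once. If robot 2 is in the ground class, every other class has mobility one and at least one sighting to it, so $\Delta<0$. Otherwise robot 2 forms a class by itself, $e=2$ and $\sum\mu_Y-a\le3$, so again $\Delta<0$. Yet the partition into single nodes is a mirror partition. Reflecting both sightings in the plane of the landmarks gives a second set of proper poses.

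## 6. Conclusion

We have characterised unique localisability under proper motions for generic points, in every dimension $d\ge2$ and for arbitrary patterns of relative position and range measurements. The criterion has a randomised polynomial-time test. It takes a combinatorial form in the plane, and in space under the assumptions of Section 4.3.

These results concern what the data determine. They do not show that a recursive approximation to the minimum energy estimate converges from an arbitrary initial guess. That question remains open here, as do the corresponding criteria for bearing sensors and inertial odometry.

## References

*A proof of Graver's maximality conjecture* (2026). arXiv:2612.32313.

Asimow, L. and Roth, B. (1978). The rigidity of graphs. *Trans. Amer. Math. Soc.*, 245, 279–289.

Aspnes, J. et al. (2006). A theory of network localization. *IEEE Trans. Mobile Computing*, 5(12), 1663–1678.

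Blekherman, G., Sinn, R. and Velasco, M. (2017). Do sums of squares dream of free resolutions? *SIAM J. Appl. Algebra Geom.*, 1, 175–199.

Clinch, K., Jackson, B. and Tanigawa, S. (2022). Abstract 3-rigidity and bivariate $C_2^1$-splines I, II. *Discrete Analysis*, 2022:2 and 2022:3.

Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.*, 33, 549–563.

Connelly, R., Jordán, T. and Whiteley, W. (2013). Generic global rigidity of body-bar frameworks. *J. Combin. Theory Ser. B*, 103, 689–705.

Eisenbud, D., Green, M., Hulek, K. and Popescu, S. (2006). Small schemes and varieties of minimal degree. *Amer. J. Math.*, 128, 1363–1389.

Garamvölgyi, D. and Jordán, T. (2024). Partial reflections and globally linked pairs in rigid graphs. *SIAM J. Discrete Math.*, 38.

Gortler, S.J., Healy, A.D. and Thurston, D.P. (2010). Characterizing generic global rigidity. *Amer. J. Math.*, 132, 897–939.

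Henderson, J., Trumpf, J. and Zamani, M. (2020). A minimum energy filter for distributed multirobot localisation. arXiv:2005.07303.

Hendrickson, B. (1992). Conditions for unique graph realizations. *SIAM J. Comput.*, 21, 65–84.

Jackson, B. and Jordán, T. (2005). Connected rigidity matroids and unique realizations of graphs. *J. Combin. Theory Ser. B*, 94, 1–29.

Jackson, B., Jordán, T. and Villányi, S. (2026). Rank contributions of vertices in rigidity matroids of clique covered graphs. arXiv:2607.26266.

Jiang, B., Anderson, B.D.O. and Hmam, H. (2017). 3D mobile localization using distance-only measurements. arXiv:1711.00793.

Kwon, S.-H., Sun, Z., Anderson, B.D.O. and Ahn, H.-S. (2022). Sign rigidity theory and application to formation specification control. *Automatica*, 141.

Roumeliotis, S. and Bekey, G. (2002). Distributed multirobot localization. *IEEE Trans. Robotics and Automation*, 18(5), 781–795.

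Selig, J.M. (2005). *Geometric Fundamentals of Robotics*, 2nd edition. Springer.

Singh, A.V. and Chaudhury, K.N. (2019). On uniquely registrable networks. arXiv:1906.09714.

Zheng, D. (2026). Stress degeneracy of direction complexes of (2,2)-sparse graphs and three-dimensional body-pin rigidity. Manuscript, cited from memory and not verified.
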